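# Critical Exponents for Error Bounds on the Slope of Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider functions on $\mathbb R^n$ whose strong slope is bounded below, on bounded sets, by a multiple of the $q$-th power of the distance to the critical set, with $q\ge1$. Nothing is assumed about the critical values. For functions of class $C^\infty$, we prove that if $q<3$, then every bounded sequence satisfying the usual sufficient decrease and relative error conditions has finite length. If $q=3$, the gradient method may fail to converge. The Kurdyka–Łojasiewicz inequality has a different threshold: it follows when $q<2$, and it may fail when $q=2$. The threshold for convergence becomes exactly $4$ when the distance is taken to the set of minimizers, and exactly $2$ when a convex semialgebraic term is added to the function. The positive results need only a finite order of smoothness, independent of $n$.

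**Keywords** Nonlinear error bounds · Kurdyka–Łojasiewicz inequality · Separation of critical values · Descent methods in optimization

**Mathematics Subject Classification** 49J52 · 90C26 · 90C30

## 1 Introduction

In [1,2], Azé and Corvellec derived nonlinear error bounds from two kinds of lower estimates of the strong slope:
$$|\nabla f|(x)\ge\beta(d(x,S))\qquad\text{and}\qquad|\nabla f|(x)\ge\alpha(f(x)-a).$$
The first involves the distance to a set $S$ of solutions. The second involves the values of $f$, and is the Kurdyka–Łojasiewicz (KŁ) inequality when $1/\alpha$ is integrable at $0$. For nondecreasing $\alpha$ and $S=[f\le a]$, it implies an estimate of the first kind [2, Proposition 7.1]. These authors associate the first kind with sensitivity analysis, and the second with the convergence of descent methods, as studied in [3,4].

Here we ask when an estimate of the first kind suffices for convergence. The classical result is due to Luo and Tseng [5]. They take for $S$ the critical set and for $\beta$ a linear function, and they assume in addition that the critical values are *separated*: nearby critical points have the same value. Li and Pong [6] showed that these two assumptions yield the KŁ inequality with exponent $1/2$; see also [7,8]. Separation is still assumed in recent work on nonlinear estimates [9]. The relation between the two kinds of estimates is well understood for convex functions and power functions $\beta$ [2,10], and for linear $\beta$ near local minimizers of $C^2$ functions [11].

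We settle the question for $C^\infty$ functions on Euclidean spaces and $\beta(t)=\sigma t^q$, $q\ge1$, with no separation assumption. Descent sequences are defined by the two conditions of [4], recalled in Sect. 2.

- If $S$ is the critical set, the estimate guarantees the convergence of bounded descent sequences if and only if $q<3$. It guarantees the KŁ inequality if and only if $q<2$.
- If $S$ is the set of minimizers, it guarantees either property if and only if $q<4$.
- If a convex semialgebraic term is added to the function, and $S$ is the critical set, it guarantees convergence if and only if $q<2$.

Here "guarantees" refers to all dimensions. The counterexamples to convergence are in $\mathbb R^3$, and the counterexample to the KŁ inequality with $q=2$ is in $\mathbb R^9$.

For $2\le q<3$, convergence thus cannot be obtained by way of the KŁ inequality. Our main result, Theorem 4.1, nevertheless gives the length bound that such an inequality would provide. The idea is that the critical values attained in a small ball form a bounded number of clusters. The error bound confines short steps to the vicinity of these clusters, and so short steps account for only a small fraction of the total length.

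Section 2 fixes the notations. In Sect. 3, we give conditions under which a distance estimate implies the KŁ inequality. Section 4 contains the main result. In Sect. 5, we show that its range of exponents cannot be enlarged, and in Sect. 6, that its assumptions do not imply the KŁ inequality.

## 2 Basic Notations and Notions

We endow $\mathbb R^n$ with the Euclidean norm, and write $B_r(x)$ and $B_r[x]$ for open and closed balls. The notations $[f\le a]$, $[f>a]$ are those of [2]. The letters $c,C$ denote positive constants that may change from line to line. The *strong slope* of $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ at $x\in\operatorname{dom}f$ is
$$|\nabla f|(x):=\limsup_{y\to x}\frac{(f(x)-f(y))_+}{\|x-y\|},$$
and $|\nabla f|:=+\infty$ outside $\operatorname{dom}f$.

Throughout, $f=h+g$, where $h:\mathbb R^n\to\mathbb R$ is at least of class $C^1$, and $g$ is proper, lower semicontinuous, convex and semialgebraic. ("Semialgebraic" may be replaced everywhere by "definable in an o-minimal structure on the real field".) Then $|\nabla f|(x)=d(0,\nabla h(x)+\partial g(x))$, and the *critical set*
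$$\Sigma:=\{x:|\nabla f|(x)=0\}$$
is closed.

**Notation 2.1** We consider three settings, each with an integer $m$ and a closed set $S\subset\Sigma$, assumed nonempty:

- $m=2$: $g$ is arbitrary as above, and $S:=\Sigma$;
- $m=3$: $g=0$, and $S:=\Sigma$;
- $m=4$: $g=0$, and $S:=\operatorname{argmin}f$.

Our basic assumption, with $\sigma>0$ and $q\ge1$, is
$$|\nabla f|(x)\ge\sigma\,d(x,S)^q.\tag{1}$$
For $q<m$, we set
$$\theta:=\max\Big\{\frac q{q+1},\frac qm\Big\}\in[1/2,1[\,.\tag{2}$$

On a bounded set, (1) implies the same estimate with any larger exponent and another $\sigma$. Also, the residual $\|x-\operatorname{prox}_g(x-\nabla h(x))\|$ used in [5,6] is at most $|\nabla f|(x)$, so an error bound in terms of this residual implies (1).

Given $\tau,\nu>0$, we call $(x_k)\subset\operatorname{dom}f$ a *descent sequence* if, for every $k$,
$$f(x_{k+1})+\tau\|x_{k+1}-x_k\|^2\le f(x_k),\qquad|\nabla f|(x_{k+1})\le\nu\|x_{k+1}-x_k\|.\tag{3}$$
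For instance, the proximal gradient method
$$x_{k+1}:=\operatorname{prox}_{\gamma g}(x_k-\gamma\nabla h(x_k))\tag{4}$$
satisfies (3) if $\gamma<1/L$, where $L$ is a Lipschitz constant of $\nabla h$ on a ball containing the iterates. Many other examples are given in [4].

## 3 From Distances to Values

The three critical exponents come from the following lemma.

**Lemma 3.1** *Let $m\in\{2,3,4\}$, $h$ be of class $C^m$, and $R>0$. There exists $C$ such that*
$$|f(x)-f(z)|\le|\nabla f|(x)\,\|x-z\|+C\|x-z\|^m$$
*for all $x\in\operatorname{dom}f\cap B_R[0]$ and $z\in S\cap B_R[0]$.*

*Proof* Set $\rho:=\|x-z\|$, and let first $m=2$. For large $C$, the function $f+C\|\cdot-x\|^2$ is convex on $B_R[0]$, and it has the same slope at $x$ as $f$. Hence $f(x)-f(z)\le|\nabla f|(x)\rho+C\rho^2$. Exchanging $x$ and $z$ gives $f(z)-f(x)\le C\rho^2$.

For $m=3,4$, set $\phi(t):=f(z+t(x-z))-f(z)$. Then $\phi(0)=\phi'(0)=0$, $|\phi'(1)|\le|\nabla f|(x)\rho$, and $|\phi^{(m)}|\le C\rho^m$ on $[0,2]$.

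The expression $\phi(1)-\frac12\phi'(1)$ vanishes for $\phi(t)=t^2$. By Taylor's formula it is $O(\rho^3)$, which settles the case $m=3$.

The expression $\phi(1)+\frac14\phi(2)-\phi'(1)$ vanishes for both $t^2$ and $t^3$, so it is $O(\rho^4)$ when $m=4$. In that case $\phi\ge0$, whence $0\le\phi(1)\le\phi'(1)+C\rho^4$. □

When only one critical level is involved, we obtain a converse to [2, Proposition 7.1].

**Theorem 3.1** *Let $m\in\{2,3,4\}$, $h$ be of class $C^m$, $\bar x\in S$, and $a:=f(\bar x)$. Assume that $f\le a$ on $S$ near $\bar x$ (this is automatic if $m=4$). Let $\beta$ be a homeomorphism of $[0,+\infty[$ with*
$$\int_0^1\frac{t^{m-1}}{\beta(t)}\,dt<+\infty,$$
*and assume that $|\nabla f|(x)\ge\beta(d(x,S))$ for $x\in[f>a]$ near $\bar x$. Then there is a homeomorphism $\alpha$ of $[0,+\infty[$, with $1/\alpha$ integrable at $0$, such that*
$$|\nabla f|(x)\ge\alpha(f(x)-a)\quad\text{for }x\in[f>a]\text{ near }\bar x.$$
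*If $\beta(t)=\sigma t^q$ with $1\le q<m$, then $\alpha(v)\ge cv^\theta$ for $v\le1$.*

*Proof* Apply Lemma 3.1 with $z$ a point of $S$ nearest to $x$. This gives $f(x)-a\le\omega(|\nabla f|(x))$, where
$$\omega(\delta):=\delta\beta^{-1}(\delta)+C\beta^{-1}(\delta)^m.$$
Set $\alpha:=\omega^{-1}$. By Fubini's theorem, $1/\alpha$ is integrable at $0$ if $\delta^{-2}\omega(\delta)$ is.

Since $t^m/\beta(t)\le m\int_0^tu^{m-1}\beta(u)^{-1}du$, we have $\beta^{-1}(\delta)\le C\delta^{1/m}$ for small $\delta$. This takes care of the first term of $\omega$. For the second term, Fubini's theorem gives
$$\int_0^{\beta(1)}\frac{\beta^{-1}(\delta)^m}{\delta^2}\,d\delta\le m\int_0^1\frac{t^{m-1}}{\beta(t)}\,dt.$$
In the power case, $\omega(\delta)\le C\delta^{1/\theta}$ for bounded $\delta$. □

Below the exponent $2$, the assumption on the critical values can be dropped for smooth functions.

**Theorem 3.2** *Let $f:\mathbb R^n\to\mathbb R$ be of class $C^3$, and let (1) hold near $\bar x\in\Sigma$, with $S=\Sigma$ and $1\le q<2$. Then $f$ is constant on $\Sigma$ near $\bar x$, and for $x$ near $\bar x$ we have*
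$$|\nabla f|(x)\ge c\,d(x,\Sigma),\qquad|\nabla f|(x)\ge c\,|f(x)-f(\bar x)|^{1/2}.$$

*Proof* Choose $M>0$ such that
$$\|\nabla f(z+u)-\nabla f(z)-D^2f(z)u\|\le M\|u\|^2\tag{5}$$
for $z$ and $z+u$ in a ball around $\bar x$ on which (1) holds.

Let $z\in\Sigma$ be close to $\bar x$, and let $e$ be a unit eigenvector of $D^2f(z)$ with a small eigenvalue $\lambda\ne0$. Set $t:=|\lambda|/(5M)$. If $\|u-te\|\le t/2$, then $\|D^2f(z)u\|\ge|\lambda|t/2>M\|u\|^2$, so that $z+u\notin\Sigma$. Hence
$$\sigma(t/2)^q\le\|\nabla f(z+te)\|\le6Mt^2.$$
As $q<2$, the nonzero eigenvalues of $D^2f(z)$ have modulus at least some $\lambda_0>0$, independent of $z$.

Let now $x$ be close to $\bar x$, let $z\in\Sigma$ be nearest to $x$, and set $\rho:=\|x-z\|$. Write $x-z=u_0+u_1$, with $u_0$ in the kernel of $D^2f(z)$ and $u_1$ orthogonal to it. From (1) and (5),
$$\rho\le\|u_1\|+d(z+u_0,\Sigma)\le\|u_1\|+(M\rho^2/\sigma)^{1/q}.$$
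Thus $\|u_1\|\ge\rho/2$, and $\|\nabla f(x)\|\ge\lambda_0\rho/2-M\rho^2\ge\lambda_0\rho/4$. This is the first inequality.

Finally, let $z,z'\in\Sigma$ be close to $\bar x$, and set $\rho:=\|z-z'\|$. By (5), the gradient at their midpoint has norm at most $M\rho^2/4$. So there is a critical point within $\rho/4$ of the midpoint, hence within $3\rho/4$ of both $z$ and $z'$. Repeating this $k$ times, we join $z$ to $z'$ by a chain in $\Sigma$ with $2^k$ links of length at most $(3/4)^k\rho$. All these chains stay within $\rho$ of the segment $[z,z']$. Lemma 3.1 with $m=3$ gives
$$|f(z)-f(z')|\le C2^k(3/4)^{3k}\rho^3\to0.$$
So $f$ is constant on $\Sigma$ near $\bar x$. The second inequality follows from the first and Lemma 3.1. □

*Remark 3.1* For $m=2$, the argument of Theorem 3.1 is the one used for linear $\beta$ in [6,7]. It works equally with $S:=[f\le a]$, as in [2], since the upper bound for $f(x)-f(z)$ does not use that $z$ is critical. For $q=1$, Theorem 3.2 is close to the results of Behling and Iusem [12] on the zeros of calm smooth systems, and of Rebjock and Boumal [11] on local minimizers.

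## 4 Finite Length without Separation of Critical Values

We use three standard facts on semialgebraic sets; see [13].

- A set defined by a first-order formula from semialgebraic data is semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- For a semialgebraic family of maps from subsets of $\mathbb R$ to $\mathbb R^n$, there is an integer $N$ such that the domain of each map splits into at most $N$ points and open intervals, the map being of class $C^1$ with monotone coordinates on each interval.

**Lemma 4.1** *Let $h$ be of class $C^s$, with $s\ge2$ an integer, and let $R>0$. There exist $N$ and $C$ such that, for every ball $B_r[x_0]\subset B_R[0]$, the set $f(\Sigma\cap B_r[x_0])$ is covered by $N$ intervals of length $Cr^s$.*

*Proof* For a polynomial $P$ of degree less than $s$, and for $\varepsilon>0$, set $\phi:=P+g$ and
$$A:=\{x\in B_r[x_0]:|\nabla\phi|(x)\le\varepsilon\}.$$
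These sets form a semialgebraic family with parameters $(P,x_0,r,\varepsilon)$. Choose a semialgebraic family of maps $\zeta:\phi(A)\to A$ with $\phi(\zeta(v))=v$. Split $\phi(A)$ into at most $N$ pieces as above, where $N$ depends only on $n$, $s$ and $g$.

On each open interval of this splitting, the definition of the slope gives $1\le\varepsilon\|\zeta'(v)\|$. The corresponding arc of $\zeta$ has monotone coordinates and lies in $B_r[x_0]$, so its length is at most $2nr$. Each interval therefore has length at most $2nr\varepsilon$.

Now let $P$ be the Taylor polynomial of $h$ at $x_0$, of degree $s-1$. On $B_r[x_0]$ we have $|h-P|\le Cr^s$ and $\|\nabla h-\nabla P\|\le\varepsilon:=Cr^{s-1}$. Thus $\Sigma\cap B_r[x_0]\subset A$, and $|f-\phi|\le Cr^s$ on $A$. The conclusion follows. □

The following is the main result of the paper.

**Theorem 4.1** (Length of descent sequences) *Let $m\in\{2,3,4\}$, $1\le q<m$, and $\theta$ be given by (2). Let $h$ be of class $C^s$, where $s$ is an integer with*
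$$s\ge m,\qquad s>\frac1{1-\theta}.$$
*Assume that (1) holds on a compact set $K$, and let $\tau,\nu>0$. Then there exists $C$ such that every descent sequence contained in $K$ satisfies*
$$\sum_{k=i}^{j-1}\|x_{k+1}-x_k\|\le C\big(\Delta^{1-\theta}+\Delta\big),\qquad\Delta:=f(x_i)-f(x_j),\tag{6}$$
*for all $i<j$. In particular, such a sequence has finite length and converges to a point of $S$.*

*Proof* Set $p:=1/\theta=\min\{1+1/q,\,m/q\}\in\,]1,2]$. The assumption on $s$ means that
$$e:=p-1-p/s>0,$$
and in particular $1/q\ge p-1>p/s$. For $i\le k<j$, set $\ell_k:=\|x_{k+1}-x_k\|$, and let $\ell$ be the sum of these numbers. The constants below do not depend on the sequence, on $i,j$, or on $\delta$.

*Step 1: steps of a given size.* Fix $\delta\in\,]0,1]$, and set
$$I_\delta:=\{k:\delta/2<\ell_k\le\delta\},\qquad r:=\delta^{p/s}.$$
Divide $I_\delta$ into groups according to the integer part of $(\ell_i+\dots+\ell_k)/r$. There are at most $1+\ell/r$ groups, and within a group the points $x_{k+1}$ are at mutual distances at most $r$.

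For $k\in I_\delta$, let $z_k\in S$ be nearest to $x_{k+1}$. By (3), $|\nabla f|(x_{k+1})\le\nu\delta$. So (1) and Lemma 3.1 give
$$\|x_{k+1}-z_k\|\le C\delta^{1/q}\le Cr,\qquad|f(x_{k+1})-f(z_k)|\le C\delta^p.$$
The points $z_k$ of one group are thus critical points lying in a ball of radius $Cr$ centered in $K$. Since $r^s=\delta^p$, Lemma 4.1 shows that the values $f(x_{k+1})$ of that group lie in $N$ intervals of length $C\delta^p$.

On the other hand, by (3), any two of these values differ by at least $\tau\delta^2/4$. A group therefore has at most $N(1+C\delta^{p-2})\le C\delta^{p-2}$ elements. Summing over the groups, we get
$$\sum_{k\in I_\delta}\ell_k\le C\delta^{p-1}(1+\ell/r)=C\delta^{p-1}+C\delta^e\ell.\tag{7}$$

*Step 2: summation over the sizes.* Let $\delta_0\in\,]0,1]$. We add the estimates (7) for $\delta=\delta_0,\delta_0/2,\delta_0/4,\dots$ The steps with $\ell_k>\delta_0$ have total length at most $\Delta/(\tau\delta_0)$, by (3). Hence
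$$\ell\le C_0\delta_0^{p-1}+C_0\delta_0^e\,\ell+\frac\Delta{\tau\delta_0}$$
for some constant $C_0$. Fix $\bar\delta\in\,]0,1]$ with $C_0\bar\delta^e\le1/2$. As $\ell$ is finite,
$$\ell\le2C_0\delta_0^{p-1}+\frac{2\Delta}{\tau\delta_0}\quad\text{for every }\delta_0\in\,]0,\bar\delta].$$
If $\Delta>0$, the choice $\delta_0:=\min\{\bar\delta,\Delta^\theta\}$ yields (6). If $\Delta=0$, then $\ell=0$.

Since $f$ is bounded below on $K$, the whole sequence has finite length. Its limit belongs to $S$, because $d(x_k,S)\to0$ by (1) and (3). □

*Remark 4.1* In any dimension, class $C^4$ is enough for $m=3$ and $q=2$. Class $C^3$ is enough for $m=2$ and $q=1$, which is the error bound of Luo and Tseng. Note also that (1) is used only at the iterates.

*Remark 4.2* Lemma 4.1 is a version of the local step in Yomdin's quantitative Sard theorem [14], proved here by Kurdyka's selection argument [15]. Uniform length bounds of the type (6) are known for gradient trajectories of definable functions [15]. Here $h$ need not be definable, and $f$ may have infinitely many critical values on $K$ (see Sect. 6). The smoothness required in Sard's theorem grows with $n$, since about $r^{-n}$ balls are needed to cover $K$. We cover only the path, with $1+\ell/r$ balls, and the resulting term in $\ell$ is absorbed by the left-hand side.

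## 5 Sharpness of the Exponents

We start from a spiral of the kind used in [3,16]. For $x\in\mathbb R^2$ with polar coordinates $(r,\vartheta)$ and $r>1$, set
$$\xi:=\frac1{r-1},\qquad\psi:=\xi-\vartheta,\qquad u:=\xi+2\sin\psi,\qquad t:=e^{-u}.$$
The angle $\psi$ is defined modulo $2\pi$. For $r\le1$, set $t:=0$. Near the unit circle, each derivative of $t$ is bounded by $e^{-\xi}$ times a polynomial in $\xi$, so that $t\in C^\infty(\mathbb R^2)$. We have
$$\|\nabla u\|^2=\xi^4(1+2\cos\psi)^2+\frac{4\cos^2\psi}{r^2},\qquad\langle\nabla\psi,\nabla u\rangle=\xi^4(1+2\cos\psi)+\frac{2\cos\psi}{r^2}.$$
In particular, $\|\nabla u\|$ is bounded away from $0$ on bounded subsets of $\{r>1\}$. Therefore
$$\|\nabla t\|\ge c\,t\quad\text{on each bounded subset of }\mathbb R^2.\tag{8}$$

**Lemma 5.1** *There exist $u_0\ge3$ and $C$ with the following properties.*

(a) *If $u(x)\ge u_0$, $0<\lambda\le t(x)$, and $x^+:=x+\lambda\nabla u(x)$, then*
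$$1-C\lambda\xi(x)^4\le t(x^+)/t(x)\le1.$$

(b) *Let $u(x_0)\ge u_0$, $\psi(x_0)\in[0,\pi]$, and $x_{k+1}=x_k+\lambda_k\nabla u(x_k)$, where $c\,t(x_k)^4\le\lambda_k\le t(x_k)$ for some $c>0$. Then the set of cluster points of $(x_k)$ is the unit circle.*

*Proof* Note that $|u-\xi|\le2$. The step from $x$ to $x^+$ has length $O(\xi^2e^{-\xi})$. Along it, the first derivatives of $u$ and $\psi$ are $O(\xi^2)$, and the second derivatives are $O(\xi^4)$. Hence, uniformly as $\xi\to+\infty$,
$$u(x^+)-u(x)=\lambda\|\nabla u\|^2(1+o(1)),\qquad\psi(x^+)-\psi(x)=\lambda\xi^4(1+2\cos\psi+o(1)).$$
The first formula gives (a). It also shows that $u(x_k)$ increases to $+\infty$ in (b), since otherwise its increments would be bounded away from $0$.

For large $u_0$, the increment of $\psi$ is less than $\pi/6$ in modulus. It is positive if $\psi\in[0,\pi/2]$, and negative if $\psi\in[5\pi/6,\pi]$. So $\psi(x_k)$, followed continuously along the steps, stays in $[0,\pi]$. Consequently $r(x_k)\to1$, while $\vartheta(x_k)=\xi(x_k)-\psi(x_k)$ tends to $+\infty$ with increments tending to $0$. □

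**Theorem 5.1** (Failure of convergence at $q=m$) *In each of the settings $m=2,3,4$, there is a function $f=h+g$ on $\mathbb R^3$, with $h$ of class $C^\infty$, such that:*

(a) *estimate (1) holds with $q=m$ on every bounded set, and $0$ is the only critical value of $f$;*

(b) *for every $\gamma>0$, the method (4) has an orbit in $B_3[0]$ whose set of cluster points is a circle.*

*For $m=2$, $g$ is the indicator function of a half-space. For $m=4$, (b) holds for an open set of initial points.*

*Proof* We denote the variables by $(x,y)\in\mathbb R^2\times\mathbb R$, and write $t=t(x)$. The initial point $x_0$ will satisfy $\psi(x_0)\in[0,\pi]$, with $u(x_0)$ large depending on $\gamma$.

*The cases $m=3,4$.* Set
$$f(x,y):=(m-1)y^m-mty^{m-1}+t^m,$$
so that
$$\partial_yf=m(m-1)y^{m-2}(y-t),\qquad\nabla_xf=m(t^{m-1}-y^{m-1})\nabla t.$$
Both $f$ and $\nabla f$ vanish on $\{y=t\}$. If $|y|\ge t/2$, then $|y-t|\le3|y|$, whence $|\partial_yf|\ge c|y-t|^{m-1}$. If $|y|<t/2$, then (8) gives $\|\nabla_xf\|\ge ct^m\ge c|y-t|^m$. Thus $\Sigma=\{y=t\}$, and $|\nabla f|\ge c\,d(\cdot,\Sigma)^m$ on bounded sets. For $m=4$ we have $f=(y-t)^2(3y^2+2ty+t^2)\ge0$, so that $\Sigma=\operatorname{argmin}f$. This proves (a).

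The plane $\{y=0\}$ is invariant under (4), which reads $x^+=x+\gamma mt^m\nabla u$ there. So (b) follows from Lemma 5.1.

For $m=4$, let more generally $-t\le y\le0$. Then $x^+=x+\lambda\nabla u$ with $4\gamma t^4\le\lambda\le8\gamma t^4$, and
$$y^+=y\big(1-12\gamma|y|(|y|+t)\big).$$
For large $u$, Lemma 5.1(a) gives $t(x^+)\ge t(1-9\gamma t^2)\ge t/2$. Distinguishing the cases $|y|\le t/2$ and $|y|\ge t/2$, we get $-t(x^+)\le y^+\le0$. Lemma 5.1(b) thus applies to all these initial points.

*The case $m=2$.* Let $g$ be the indicator function of $\{y\ge0\}$, and set $h(x,y):=2ty-y^2$. Then $\nabla h=(2y\nabla t,\,2(t-y))$. The points with $y=0$ are critical, with value $0$. For $y>0$, we have $|\partial_yh|\ge y$ if $y\ge2t$, and $\|\nabla_xh\|\ge cy^2$ otherwise. This proves (a).

In terms of $w:=y/t$, the iteration (4) reads
$$x^+=x+2\gamma wt^2\nabla u,\qquad w^+=\big(w+2\gamma(w-1)\big)_+\frac{t(x)}{t(x^+)}.$$
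Set $W:=[1/2,3/2]$. As long as $w\in W$, Lemma 5.1(a) applies. It shows that $w^+<1/2$ if $w=1/2$, and $w^+>3/2$ if $w=3/2$.

Fix $x_0$, and regard $w_k$ as a function of $w_0$. By induction and the intermediate value theorem, there are nested compact intervals $W=W_0\supset W_1\supset\cdots$ such that $w_k$ maps $W_k$ continuously onto $W$. For $w_0\in\bigcap_kW_k$, Lemma 5.1(b) gives (b). □

*Remark 5.1* For small $\gamma$, these orbits are descent sequences, so Theorem 4.1 fails for every $q\ge m$. By [4, Theorem 2.9], the KŁ inequality with increasing $\alpha$ at a cluster point would force convergence. Hence the conclusion of Theorem 3.1 also fails for $\beta(t)=\sigma t^m$.

*Remark 5.2* Replace the spiral by $t(x):=x^k$, with $x\in\mathbb R$ and $k$ even. The same computations give (1) with $q=m-1/k$, and $h$ is now a polynomial. Along $y=0$ (along $y=t$ if $m=2$), we have $f=x^{mk}$ and $|\nabla f|=mk\,f^{q/m}$. So the exponent $\theta$ in Theorem 3.1 is optimal for these values of $q$. Letting $k\to\infty$ shows that, even for polynomials in two variables, an estimate with $q=m$ gives no bound below $1$ for the Łojasiewicz exponent.

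Luo and Tseng work with functions having a Lipschitz gradient. In that class, their separation assumption cannot simply be removed.

**Proposition 5.1** *There is a function $f:\mathbb R^3\to\mathbb R$ with Lipschitz gradient, satisfying $|\nabla f|\ge c\,d(\cdot,\Sigma)$ on $\mathbb R^3$, for which assertion (b) of Theorem 5.1 holds.*

*Proof* Set $F(x,y):=t(x)^2$. Its gradient is bounded and $L$-Lipschitz for some $L$. Fix $\omega\in C_c^\infty(B_1(0))$ such that $G(z):=z_1+\omega(z)$ has critical points, all of them nondegenerate. By the inverse function theorem, every function close enough to $G$ in $C^2(B_1[0])$ has critical points in $B_1(0)$. Moreover, on this ball, the norm of its gradient is at least a fixed multiple of the distance to them.

For small $\kappa>0$, set $\rho(z):=\kappa\|\nabla F(z)\|$. Choose a maximal family of pairwise disjoint balls $B^i:=B_{\rho_i}(z^i)$, with $\rho_i=\rho(z^i)>0$, that miss the plane $\{y=0\}$. Let $R_i$ be a rotation taking $\nabla F(z^i)$ to the positive first axis, and set
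$$f(z):=F(z)+\kappa^{-1}\sum_i\rho_i^2\,\omega\big(R_i(z-z^i)/\rho_i\big).$$
The terms of the sum have disjoint supports and uniformly bounded second derivatives. So $\nabla f$ is Lipschitz, and $\nabla f=\nabla F$ outside the balls. In particular, (4) reads $x^+=x+2\gamma t^2\nabla u$ on the plane, and Lemma 5.1 applies.

The function $z\mapsto\kappa\rho_i^{-2}\big(f(z^i+\rho_iR_i^{-1}z)-F(z^i)\big)$ is within $C\kappa L$ of $G$ in $C^2(B_1[0])$. Hence each $B^i$ meets $\Sigma$, and the estimate holds on the balls with a uniform constant.

Let $z$ be outside the balls, with $\rho:=\rho(z)>0$. Moving $z$ by $2\rho$ away from the plane gives a point $z'$ with $\rho(z')=\rho$. By maximality, $B_\rho(z')$ meets some $B^i$, and then $\rho_i\le2\rho$ if $\kappa L\le1/3$. Thus $d(z,\Sigma)\le7\rho=7\kappa\|\nabla f(z)\|$. □

## 6 An Error Bound without the Kurdyka–Łojasiewicz Inequality

We finally show that Theorem 3.2 stops at $q=2$, so that Theorem 4.1 is not a consequence of the KŁ inequality.

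**Theorem 6.1** *There is a function $f\in C^\infty(\mathbb R^9)$, with $f(0)=0$ and*
$$|\nabla f|\ge c\,d(\cdot,\Sigma)^2\quad\text{on }\mathbb R^9,$$
*that has critical points with positive values arbitrarily close to $0$. In particular, $f$ satisfies no KŁ inequality at $0$.*

*Proof Step 1: a cubic form.* For $\lambda\in\mathbb R^2$, $y=(y_1,y_2,y_3)\in\mathbb R\times\mathbb R^2\times\mathbb R$ and $\mu\ge0$, set
$$\Psi(\lambda,y,\mu):=\tfrac13y_1^3+(y_1-\mu)(\|y_2\|^2-y_3^2)+2y_3^3+y_3\langle\lambda,y_2\rangle.$$
Its partial gradients are
$$\begin{aligned}\Psi_\lambda&=y_3y_2,&\Psi_{y_1}&=\|y\|^2-2y_3^2,\\ \Psi_{y_2}&=2(y_1-\mu)y_2+y_3\lambda,\qquad&\Psi_{y_3}&=-2(y_1-\mu)y_3+6y_3^2+\langle\lambda,y_2\rangle.\end{aligned}$$
We claim that there exists $\eta>0$ such that
$$\|\Psi_y\|<\eta\|y\|^2\quad\Longrightarrow\quad\mu/3\le\|y\|\le4\mu\ \text{ and }\ \|\lambda\|\le C\mu.\tag{9}$$

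By homogeneity, we may assume $\|y\|=1$. The formula for $\Psi_{y_1}$ gives $|y_3|=2^{-1/2}+O(\eta)$, hence $|y_1|\le2^{-1/2}+O(\eta)$. The identity
$$y_3\Psi_{y_3}-\langle y_2,\Psi_{y_2}\rangle=6y_3^3-2(y_1-\mu)(y_3^2+\|y_2\|^2)$$
then shows that, up to $O(\eta)$, $|y_1-\mu|$ lies between $3\cdot2^{-3/2}$ and $3\cdot2^{-1/2}$. So $1/4\le\mu\le3$ for small $\eta$. The formula for $\Psi_{y_2}$ bounds $\lambda$, and (9) follows.

At a critical point of $\Psi(\cdot,\cdot,1)$ with $y\ne0$, we have $y_3\neq0$. Hence $y_2=0$, $\lambda=0$, $y_1=\pm y_3$ and $3y_3=y_1-1$. There are two such points, with $(y_1,y_3)=(-\frac12,-\frac12)$ and $(\frac14,-\frac14)$, and their values are $\frac1{12}$ and $\frac1{48}$. Let $Z$ be the set of these two points.

At each of them, the Hessian splits into the blocks
$$\begin{pmatrix}0&y_3I\\y_3I&6y_3I\end{pmatrix},\qquad\begin{pmatrix}2y_1&-2y_3\\-2y_3&6y_3\end{pmatrix}$$
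in the variables $(\lambda,y_2)$ and $(y_1,y_3)$. Both are invertible. By compactness and homogeneity, whenever $\mu>0$ and the conclusion of (9) holds, we have
$$\|\Psi_\lambda\|+\|\Psi_y\|\ge c\,\mu\,d\big((\lambda,y),\mu Z\big).\tag{10}$$

*Step 2: the function.* Set $\chi(x):=e^{-1/x^2}\sin(\pi/x)$ for $x\ne0$, and $\chi(0):=0$. For $j\ge1$, choose disjoint intervals $I_j$ centered at $1/j$, on which $|\chi'|\ge A_j>0$. Choose smooth $\zeta_j:\mathbb R\to[0,1]$, supported in $I_j$ and equal to $1$ on a neighborhood $J_j$ of $1/j$.

Set $\mu(x):=\sum_j\mu_j\zeta_j(x)$, where the numbers $\mu_j\in\,]0,A_j]$ are so small that $\mu\in C^\infty(\mathbb R)$ and
$$\{x\in I_j:|\chi(x)|\le C_1\mu_j^2\}\subset J_j.\tag{11}$$
The constant $C_1$, which appears below, depends only on $\Psi$. For $(x,v,w,\lambda,y)\in\mathbb R^3\times\mathbb R^2\times\mathbb R^4$, define
$$f:=\tfrac13v^3+vw^2+w\big(\lambda_1^2-\lambda_2^2-\chi(x)\big)+\Psi(\lambda,y,\mu(x)).$$
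Differentiation shows that $\Sigma$ contains the sets
$$\Sigma_0:=\{v=w=0,\ y=0,\ \lambda_1^2-\lambda_2^2=\chi(x)\},\qquad\Sigma_j:=\{(1/j,0,0)\}\times\mu_jZ\quad(j\ge1).$$
The points of $\Sigma_j$ tend to $0$ as $j\to\infty$, and their values $\mu_j^3/12$ and $\mu_j^3/48$ are positive.

*Step 3: the error bound.* Fix a point, and let $\delta$ be the norm of $\nabla f$ there. The derivatives in $v$, $w$ and $y$ give
$$v^2+w^2\le\delta,\qquad|\lambda_1^2-\lambda_2^2-\chi(x)|\le2\delta,\qquad\|\Psi_y\|\le\delta.\tag{12}$$

Assume first that $\eta\|y\|^2\le\delta$. Increasing $|\lambda_1|$ or $|\lambda_2|$ by at most $\sqrt{2\delta}$, we can achieve $\lambda_1^2-\lambda_2^2=\chi(x)$. The point is therefore within $C\sqrt\delta$ of $\Sigma_0$.

Assume now that $\delta<\eta\|y\|^2$. By (9), we have $\mu(x)>0$, so that $x\in I_j$ for some $j$, and also $\|\lambda\|+\sqrt\delta\le C\mu(x)$. Then (12) gives $|\chi(x)|\le C_1\mu_j^2$, which defines $C_1$. By (11), $\mu(x)=\mu_j$. The derivative of $f$ in $\lambda$ yields
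$$\|\Psi_\lambda\|+\|\Psi_y\|\le2\delta+2|w|\,\|\lambda\|\le C\mu_j\sqrt\delta.$$
From (10), $d((\lambda,y),\mu_jZ)\le C\sqrt\delta$, and in particular $\|\lambda\|\le C\sqrt\delta$. Using (12) again,
$$A_j|x-1/j|\le|\chi(x)|\le C\delta\le C\mu_j\sqrt\delta\le CA_j\sqrt\delta.$$
The point is therefore within $C\sqrt\delta$ of $\Sigma_j$, with $C$ independent of $j$. □

## 7 Conclusions

For $C^\infty$ data in finite dimension, we determined the exponents for which a Hölderian estimate of the slope through a distance forces bounded descent sequences to converge. They are $q<3$ for the critical set, $q<4$ for the set of minimizers, and $q<2$ in the presence of a convex semialgebraic term. No separation of critical values is needed, and for $2\le q<3$ convergence holds even though the KŁ inequality may fail.

We do not claim that the order of smoothness in Theorem 4.1, or the dimensions of the examples, are the smallest possible. Theorem 4.1 also gives no rate of convergence in terms of the number of iterations.
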